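# Best-intention designs attain the optimal error exponents for finding a target arm

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-arm trial should treat its patients on a target arm, identify such an arm at the end, and have high power to show that one exists. These aims are usually taken to conflict. We consider a fixed number of patients and $m$ unordered arms with multinomial outcomes, each arm lying either in a target region or in an off-target region. We determine the whole optimal trade-off between the exponents of the type I and type II errors over all adaptive designs. It is that of a test between two simple hypotheses whose Chernoff function $\psi(s)$ has been replaced by $\min\{\psi(s),\psi(s/m)\}$. One rule, which always assigns the arm that currently looks best, attains the whole curve and treats a bounded expected number of patients off target. For simple hypotheses and equal error rates, it needs only a bounded number of patients more than the optimal design. We also find the optimal exponent of incorrect selection in closed form. The results cover the usual regions for binary endpoints, and every multinomial target with a margin measured by the criterion of Mozgunov and Jaki.

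## 1 Introduction

Many early phase trials look for an arm whose outcome distribution matches a target $\boldsymbol\gamma$ chosen by clinicians. For combinations and schedules, the arms often cannot be ordered in advance. Mozgunov and Jaki (2017) proposed a design for this problem that needs neither an ordering nor a dose-response model. It scores each arm by its estimated divergence from $\boldsymbol\gamma$, multiplied by a penalty $n_j^{2\kappa-1}$ on its sample size $n_j$, and favours the arm with the best score. They studied consistency, and showed by simulation how $\kappa$ exchanges patient benefit for power. This leaves open how accurate any design can be, and how much accuracy a *best-intention* design, which gives each patient the arm that looks best, has to give up.

There are good reasons to expect a loss. Bandit designs have low power in simulations (Villar et al., 2015), and a treatment versus experimentation dilemma holds in dose finding (Azriel et al., 2011). When nothing is known about the response rates, a design with logarithmic regret has an error probability that decays at best polynomially (Bubeck et al., 2011). Scores built from an arm's own history alone cannot then even achieve optimal regret (Gore and Kalyanakrishnan, 2026).

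A specified target changes the problem. Knowledge of the best response rate and of a margin makes bounded regret possible (Lai and Robbins, 1984; Bubeck et al., 2013). For two known outcome laws, the myopic rule maximises the expected number of patients on the target arm (Feldman, 1962; Rodman, 1978). Rules that sample the most likely or the second most likely arm are also classical in sequential testing, where the sample size is random (Chernoff, 1959; Zigangirov, 1966; Cohen and Zhao, 2015).

Much less is known when the sample size is fixed. Exponential error bounds are available, but without sharp constants in the exponent (Locatelli et al., 2016; Aziz et al., 2021). Adaptation does not improve the exponents for two simple hypotheses (Hayashi, 2009). For more hypotheses, Nitinawarat et al. (2013) give upper and lower bounds that do not match in general, and Kartik et al. (2022) treat the regime in which only one kind of error is exponentially small. The closest exact results concern two outcome laws that are mirror images of each other. In that case Castañón (1995) proved that sampling one of the two most likely arms is optimal for selection. For three such arms with binary outcomes, the exponent is the one found by Berlekamp (1964) for coding with feedback.

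Here we determine the optimal exponents for any number of arms, without symmetry and with composite hypotheses. To our knowledge, both the trade-off curve and the selection exponent are new in this generality. Each is attained by a best-intention rule with a bounded expected number of off-target patients. Once the target and the margin are specified, patient benefit therefore has no cost in the error exponents.

Section 2 introduces the criterion and two assignment rules. Section 3 states the optimality theorems, and Section 4 evaluates them for Phase II and Phase I trials. Section 5 discusses their limits. Proofs are collected in the Appendix.

## 2 Methods

### 2.1 Information-theoretic quantities

There are $m\ge2$ arms. Outcomes on arm $j$ take values in $\{1,\dots,d\}$ and are independent with probability vector $\boldsymbol\alpha_j$. A *design* assigns $N$ patients one at a time, using all earlier outcomes and possibly external randomisation. It may depend on $N$.

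Let $\mathcal G$ and $\mathcal B$ be disjoint compact subsets of the closed probability simplex, with $\mathcal G$ convex. Arm $j$ is a *target arm* if $\boldsymbol\alpha_j\in\mathcal G$ and is *off target* if $\boldsymbol\alpha_j\in\mathcal B$. Unless stated otherwise, each arm is of one of these two kinds. We write $H_0$ for the scenarios with no target arm and $H_1$ for those with at least one. No ordering of the arms is assumed.

Throughout, we assume that there is a *least favourable pair*. This is a pair $\mathbf g\in\mathcal G$, $\mathbf b\in\mathcal B$ with positive entries such that

$$
\sum_i p_i^s r_i^{1-s}\le\sum_i g_i^s b_i^{1-s}\qquad(\mathbf p\in\mathcal G,\ \mathbf r\in\mathcal B,\ 0<s<1).\tag{2.1}
$$

Section 2.4 verifies this for the regions of interest. The Chernoff function of the pair is

$$
\psi(s)=-\log\sum_i g_i^s b_i^{1-s},\qquad 0\le s\le1 .
$$

It is strictly concave and vanishes at $0$ and $1$. We denote its maximiser by $s^*$. With $\mathbb D$ the Kullback–Leibler divergence, $\psi'(0)=\mathbb D(\mathbf b\|\mathbf g)$ and $\psi'(1)=-\mathbb D(\mathbf g\|\mathbf b)$.

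The function that governs adaptive trials is

$$
\psi_k(s)=\min\{\psi(s),\psi(s/k)\}.\tag{2.2}
$$

For $k\ge2$, the difference $\psi(s)-\psi(s/k)$ is positive for $0<s\le s^*$, strictly decreasing while $s/k\le s^*\le s$, and negative if $s/k\ge s^*$ or $s=1$. It therefore has a unique zero $s_k\in(0,1)$. This zero satisfies $s_k/k<s^*<s_k$ and maximises $\psi_k$.

The selection problem also depends on the direction in which $\psi$ is skewed:

- **Condition L:** $\psi(s)\ge\psi(1-s)$ for all $s\le1/2$.
- **Condition R:** $\psi(s)\le\psi(1-s)$ for all $s\le1/2$.

### 2.2 Selection criterion

For a string $y$ of outcomes, let $G(y)$ and $B(y)$ be its maximal likelihoods over $\mathcal G$ and $\mathcal B$. Both equal $1$ for the empty string. If arm $j$ has produced a string $y_j$ of length $n_j$ with frequencies $\hat{\mathbf p}_j$, its score is

$$
\ell_j=\log\frac{G(y_j)}{B(y_j)}
=n_j\Big\{\min_{\mathbf r\in\mathcal B}\mathbb D(\hat{\mathbf p}_j\|\mathbf r)-\min_{\mathbf p\in\mathcal G}\mathbb D(\hat{\mathbf p}_j\|\mathbf p)\Big\}.\tag{2.3}
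$$

This is the usual generalised log-likelihood ratio, and larger values are better. For $\mathcal G=\{\boldsymbol\gamma\}$, the subtracted term agrees to second order with the Mozgunov–Jaki criterion at $\kappa=1$. The other term credits the arm with the evidence that it is not off target.

### 2.3 Assignment rules

The *leader* is the open arm with the largest score, with ties resolved by the smallest label. Its score after $t$ patients is denoted by $M_t$.

**Rule L: follow the leader.** All arms stay open, and each patient receives the leader. The final leader is recommended. This rule does not use $N$.

**Rule R: keep one arm in reserve.** Follow Rule L for $N_0=\lfloor\sqrt N\rfloor$ patients. Then close the lowest-scoring arm other than the leader, again resolving ties by label, and continue to give each patient the leader. At the end, recommend the arm with the largest score among all $m$ arms, including the closed one.

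### 2.4 Regions used in clinical trials

For binary outcomes we identify a probability vector with its event probability.

**Proposition 1.** *A least favourable pair exists when $\mathcal G$ and $\mathcal B$ are single points with positive entries, and in each of the following cases.*

*(a) Efficacy: $\mathcal G=[p_1,1]$ and $\mathcal B=[0,p_0]$, where $0<p_0<p_1<1$. The pair is $(p_1,p_0)$.*

*(b) Toxicity: $\mathcal G=\{\alpha:|\alpha-\gamma|\le\varepsilon_0\}$ and $\mathcal B=\{\alpha:|\alpha-\gamma|\ge\varepsilon_1\}$, where $0\le\varepsilon_0<\varepsilon_1<\gamma\le1/2$. The pair is $(\gamma+\varepsilon_0,\gamma+\varepsilon_1)$.*

*(c) A multinomial target with a margin $\Delta>0$ in the Mozgunov–Jaki criterion: $\mathcal G=\{\boldsymbol\gamma\}$, with all $\gamma_i>0$, and*

$$
\mathcal B=\Big\{\boldsymbol\alpha:\sum_i\gamma_i^2/\alpha_i-1\ge\Delta\Big\}.
$$

*Here $\mathbf b$ is obtained by decreasing a smallest entry of $\boldsymbol\gamma$, and increasing the others proportionally, until the margin is reached.*

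*In (a)–(c), the ratio $g_i/b_i$ takes two values. Whenever this is so, let $p$ and $r$ be the probabilities of $\{i:g_i>b_i\}$ under $\mathbf g$ and $\mathbf b$. Then Condition L holds if $p(1-p)\le r(1-r)$, and Condition R holds if $p(1-p)\ge r(1-r)$.*

*Proof.* See Appendix A.1.

## 3 Asymptotic behaviour

The bounds below hold for all sufficiently large $N$. The positive constants $c$ and $C$ may depend on $m$, $\mathcal G$, $\mathcal B$ and the parameter $\theta$ introduced below. They do not depend on $N$, the design or the scenario. We begin with patient benefit.

**Theorem 1.** *Under either rule and any scenario in $H_1$, the expected number of patients treated off target is at most $C$. If there is exactly one target arm, the two rules make identical assignments with probability at least $1-Ce^{-c\sqrt N}$.*

*Proof.* See Appendix A.3.

Now let the trial end with a test of $H_0$. Let $e_0$ be the largest probability of rejection under $H_0$, and $e_1$ the largest probability of non-rejection under $H_1$. Define

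$$
F(\theta)=\max_{0\le s\le1}\{\psi_m(s)+s\theta\},
\qquad -\frac{\mathbb D(\mathbf b\|\mathbf g)}m<\theta<\mathbb D(\mathbf g\|\mathbf b).\tag{3.1}
$$

A trial may also be required either to name a target arm or to declare that there is none. Let $e_{\rm all}$ be the largest probability, over $H_0\cup H_1$, that this conclusion is wrong. For this task, Rule L names the leader if $M_N\ge0$ and declares that there is no target arm otherwise.

**Theorem 2.** *Let $\theta$ be as in (3.1).*

*(a) Every design and test satisfy*

$$e_0+e^{-N\theta}e_1\ge cN^{-1/2}e^{-NF(\theta)}.$$

*(b) Rule L, with rejection when $M_N\ge N\theta$, satisfies*

$$e_0+e^{-N\theta}e_1\le N^Ce^{-NF(\theta)}.$$

*Rule L also has $e_{\rm all}\le N^Ce^{-NF(0)}$.*

*(c) At any fixed significance level in $(0,1)$, the optimal exponent of $e_1$ is $\mathbb D(\mathbf b\|\mathbf g)/m$. Rule L attains it even if $H_1$ is enlarged to all scenarios with one arm in $\mathcal G$ and the other arms arbitrary.*

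*Proof.* See Appendix A.4.

The optimal pairs of type I and type II exponents are thus $(F(\theta),F(\theta)-\theta)$. The same allocation rule attains all of them, and only the final threshold changes. Since $e_{\rm all}\ge(e_0+e_1)/2$, the optimal exponent of $e_{\rm all}$ is $F(0)=\psi(s_m)$.

The two terms in (2.2) correspond to two stages of a misleading trial. First all $m$ arms look poor, so the evidence is divided among them. Then one arm recovers and receives all remaining patients. The lower bound shows that no design can make errors rarer than this event, on the exponential scale.

For simple hypotheses the polynomial factors can be removed.

**Theorem 3.** *Let $\mathcal G=\{\mathbf g\}$ and $\mathcal B=\{\mathbf b\}$. Let $\theta$ lie in the interval $(-\psi'(s_m/m)/m,\,-\psi'(s_m))$, which contains $0$. Then every design has $e_0+e^{-N\theta}e_1\ge ce^{-NF(\theta)}$, and Rule L has $e_0+e^{-N\theta}e_1\le Ce^{-NF(\theta)}$. The sample size needed for $e_{\rm all}\le\varepsilon$ is*

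$$
\frac{\log(1/\varepsilon)}{\psi(s_m)}+O(1)\qquad(\varepsilon\to0),
$$

*both for the optimal design and for Rule L.*

*Proof.* See Appendix A.5.

Finally, suppose that a target arm is known to exist. Let $e_{\rm sel}$ be the largest probability under $H_1$ of recommending an off-target arm, and put

$$
E_L=\max_{0\le s\le1/m}\psi(s),\qquad E_R=\max_{0\le s\le1}\psi_{m-1}(s).
$$

**Theorem 4.**

*(a) Rule L has $e_{\rm sel}\le N^Ce^{-NE_L}$, and Rule R has $e_{\rm sel}\le e^{-NE_R+C\sqrt N}$.*

*(b) Under Condition L, every design has $e_{\rm sel}\ge e^{-NE_L-C\sqrt N}$. Under Condition R, every design has $e_{\rm sel}\ge e^{-NE_R-C\sqrt N}$. Hence, under either condition, and in particular in cases (a)–(c) of Proposition 1,*

$$
\lim_{N\to\infty}-\frac1N\log\inf_{\rm designs}e_{\rm sel}=\max\{E_L,E_R\}.
$$

*(c) Without either condition, no design has an exponent larger than $mE_L/(m-1)$.*

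*Proof.* See Appendix A.6.

## 4 Examples

We compare the optimal exponents with those of equal allocation, which gives $N/m$ patients to each arm. Apply the theorem of Chernoff (1952) to two scenarios that differ by exchanging two arms, and to two scenarios that differ in one arm. It shows that equal allocation has exponent at most $2\psi(1/2)/m$ for $e_{\rm sel}$ and at most $\psi(s^*)/m$ for $e_{\rm all}$.

For narrow margins, $\psi(s)$ is approximately proportional to $s(1-s)$. The optimal exponents then exceed these two bounds by factors of approximately

$$
\frac{2(m-1)}m\qquad\text{and}\qquad\frac{4m^2}{(m+1)^2},
$$

respectively. The figures below are evaluations of the exponents, and do not describe small samples.

### 4.1 Phase II clinical trial

Take $m=4$, $\mathcal G=[0.5,1]$ and $\mathcal B=[0,0.3]$. These are the response rates of Trial 1 in Mozgunov and Jaki (2017), with $0.3$ treated here as a known benchmark. Condition R holds.

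| Exponent $\times10^3$ | Equal allocation | Rule L | Optimal |
|---|---|---|---|
| $e_{\rm sel}$ | 10.7 | 15.7 | 15.8 |
| $e_{\rm all}$ | 5.33 | 13.5 | 13.5 |

At small error rates, equal allocation needs about 1.5 times as many patients for selection and 2.5 times as many for the overall conclusion. With a single target arm, it also treats three quarters of them off target.

### 4.2 Phase I clinical trial

Take $m=7$ unordered regimens, $\mathcal G=\{0.25\}$ and $\mathcal B=[0,0.1]\cup[0.4,1]$. Condition L holds, so Rule L is optimal for testing and selection simultaneously.

| Exponent $\times10^3$ | Equal allocation | Rule L | Optimal |
|---|---|---|---|
| $e_{\rm sel}$ | 3.72 | 6.56 | 6.56 |
| $e_{\rm all}$ | 1.86 | 5.82 | 5.82 |

Rule L is likewise optimal for both tasks in Proposition 1(b) whenever $2\gamma+\varepsilon_0+\varepsilon_1\le1$. This covers the usual toxicity targets.

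## 5 Discussion

With a target region and an off-target region fixed in advance, the best possible error exponents can be reached while treating a bounded expected number of patients off target. The rules need no ordering, no dose-response model and no exploration parameter. When the leader is a target arm, each patient adds evidence in its favour. When it is not, each patient helps to remove it.

The results depend on the two regions being specified. They do not cover a comparison with a concurrent control of unknown rate, or the search for the closest arm when no arm is near the target. Arms between the two regions are allowed only in Theorem 2(c). We have also assumed that outcomes are observed immediately, and have imposed no safety constraint. The lower bounds remain valid under delays and constraints, but the upper bounds would need further work.

One case of the selection problem is not settled exactly. For a multinomial pair that satisfies neither Condition L nor Condition R, Theorem 4 determines the exponent only within the factor $m/(m-1)$. Theorems 1–3 do not require either condition.

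## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix $s\in(0,1)$. The left side of (2.1), denoted $\phi(\mathbf p,\mathbf r)$, is concave in each argument and takes its maximal value $1$ when $\mathbf p=\mathbf r$. It therefore does not decrease when one argument moves along the segment towards the other. This proves (a).

For (b), it remains to show that

$$\phi(\gamma+\varepsilon_0,\gamma+u)\ge\phi(\gamma-\varepsilon_0,\gamma-u)\qquad(\varepsilon_0\le u\le\varepsilon_1).$$

At $u=\varepsilon_0$, both sides equal $1$ and have zero derivative. Put $k_\pm(x)=(x\pm\varepsilon_0)^s(x\pm u)^{-1-s}$. The second derivative in $u$ of the left side minus the right side is

$$s(1-s)\{(k_--k_+)(\gamma)-(k_--k_+)(1-\gamma)\}.$$

With $z=1/x$ we have $(k_--k_+)(x)=z\{H(z)-H(-z)\}$, where $H(z)=(1-\varepsilon_0z)^s(1-uz)^{-1-s}$. The power series of $\log H$, and hence that of $H$, has nonnegative coefficients. Thus $k_--k_+$ is nonincreasing for $x>u$. Since $\gamma\le1-\gamma$, the second derivative is nonnegative, which proves (b).

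For (c), moving $\mathbf r$ towards $\boldsymbol\gamma$ reduces the claim to the case $\sum_i\gamma_i^2/r_i=1+\Delta$. Put $X_i=r_i/\gamma_i$, so that

$$\sum_i\gamma_iX_i=1,\qquad \sum_i\gamma_i/X_i=1+\Delta.$$

For $\mathbf r=\mathbf b$, these ratios take two values $x_0<1<x_1$. Here $x_0$ solves $\chi(\min_i\gamma_i,x_0)=\Delta$, where

$$\chi(w,x)=\frac{w(1-x)^2}{x(1-wx)}.$$

On $(0,1)^2$ this function is increasing in $w$ and strictly decreasing in $x$. For general $\mathbf r$, the Cauchy–Schwarz inequality applied to the categories other than $i$ gives $\Delta\ge\chi(\gamma_i,X_i)$. Hence $X_i\ge x_0$ for all $i$.

Choose $\varphi(x)=a_{-1}/x+a_0+a_1x$ to agree with $x^{1-s}$ at $x_0$, and to first order at $x_1$. Then $\varphi(x)-x^{1-s}$ has three positive zeros, counted with multiplicity. By Descartes' rule of signs for real exponents, it has no others, and its coefficients $a_{-1},a_0,-1,a_1$ alternate in sign. So $a_1>0$, and $\varphi(x)\ge x^{1-s}$ on $[x_0,\infty)$. Consequently

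$$\phi(\boldsymbol\gamma,\mathbf r)=\sum_i\gamma_iX_i^{1-s}\le a_{-1}(1+\Delta)+a_0+a_1,$$

with equality at $\mathbf r=\mathbf b$.

For the last assertion, put $z_+=\log(p/r)$ and $z_-=\log\{(1-r)/(1-p)\}$. Then

$$
e^{-\psi(1/2+u)}-e^{-\psi(1/2-u)}
=2\sqrt{pr}\,\sinh(uz_+)-2\sqrt{(1-p)(1-r)}\,\sinh(uz_-),
$$

and this vanishes at $u=1/2$. If $p(1-p)\le r(1-r)$, then $z_+\le z_-$ and $\sinh(uz_+)/\sinh(uz_-)$ is nonincreasing in $u>0$. The expression is then nonnegative on $[0,1/2]$, which is Condition L. The other case is symmetric. ∎

### A.2 Three lemmas

Write $\ell_j(t)$ for the score after $t$ patients, and put $\mu_t=\min_{u\le t}M_u\le0$ and $h_t=1+\log\{(t+1)/\min_ig_i\}$.

**Lemma 1.** *Under either rule:*

*(i) $\ell_j(t)\ge\mu_t-h_t$ for every arm $j$.*

*(ii) Every open arm other than the leader has $\ell_j(t)\le\mu_t$. A closed arm has $\ell_j(t)\le0$.*

*(iii) If $\tau$ is the last minimiser of $M_t$ on $\{0,\dots,N\}$, all patients after time $\tau$ receive the arm that leads at time $\tau$.*

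*Proof.* Suppose an arm with $n$ outcomes receives one more. Its value of $B$ cannot increase. Mix the old maximiser over $\mathcal G$ with $\mathbf g$, giving $\mathbf g$ weight $1/(n+1)$. This shows that $G$ is multiplied by at least $e^{-1}\min_ig_i/(n+1)$. So up to time $t$, one outcome lowers a score by at most $h_t$. An arm either has never been used and has score $M_0=0$, or was the leader just before its last use. This gives (i).

Only the leader's score changes, so the second largest score among open arms never increases. At each time $u$ it is at most $M_u$. This gives (ii).

For $t>\tau$ we have $M_t>M_\tau$, whereas every open arm unused since time $\tau$ has score at most $M_\tau$. Induction on $t$ gives (iii). ∎

Both rules are deterministic, so the sequence $\omega$ of the first $t$ outcomes determines the strings $y_1,\dots,y_m$, and conversely. Put $\mathbf B(\omega)=\prod_jB(y_j)$. Under $H_0$ we have $\mathbb P(\omega)\le\mathbf B(\omega)$. If the set $T$ of target arms is nonempty, then

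$$
\mathbb P(\omega)\le\mathbf B(\omega)\exp\Big\{\sum_{j\in T}\ell_j\Big\}
\le\mathbf B(\omega)\exp\Big\{\max_{j\in T}\ell_j\Big\},\tag{A.1}
$$

because at most one score is positive.

Put $K_s(y)=G(y)^sB(y)^{1-s}$. Strings with the same counts share their maximisers, and there are at most $(n+1)^d$ vectors of counts for strings of length $n$. Therefore (2.1) gives

$$
\sum_{|y|=n}K_s(y)\le(n+1)^de^{-n\psi(s)}\qquad(0\le s\le1).\tag{A.2}
$$

**Lemma 2.** *For $0\le s\le1$, let $\Sigma(s)=\sum_{|\omega|=N}\mathbf B(\omega)e^{sM_N}$. Then $\Sigma(s)\le N^Ce^{-N\psi_m(s)}$ under Rule L, and $\Sigma(s)\le N^Ce^{-(N-N_0)\psi_{m-1}(s)}$ under Rule R.*

*Proof.* Let $y_1,\dots,y_m$ now be the strings at time $\tau$, and let $z$ consist of the last $N-\tau$ outcomes. Both $G$ and $B$ are submultiplicative under concatenation. By Lemma 1(iii),

$$\mathbf B(\omega)e^{sM_N}\le e^{sM_\tau}K_s(z)\prod_jB(y_j).$$

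By Lemma 1(i), $M_\tau\le h_N+m^{-1}\sum_j\ell_j(\tau)$. The right side is therefore at most $e^{h_N}K_s(z)\prod_jK_{s/m}(y_j)$. The tuple $(y_1,\dots,y_m,z)$ determines $\omega$, and there are at most $(N+1)^m$ choices of its lengths. Summing with (A.2) proves the first bound.

Under Rule R, average instead over the $m-1$ arms that are never closed. These contribute factors $K_{s/(m-1)}(y_j)$. The closed arm contributes $K_0$ of a string of length at most $N_0$. Summing also over the identity of the closed arm proves the second bound. ∎

**Lemma 3.** *Let $X$ be a sum of between $cN$ and $N$ independent, uniformly bounded variables whose variances are bounded away from zero.*

*(i) For every $C_0$ there are $C_1$ and $c_1>0$ such that, for large $N$, $\mathbb P(|X-x|\le C_1)\ge c_1N^{-1/2}$ whenever $|x-\mathbb EX|\le C_0\sqrt N$.*

*(ii) For all $x$, $\mathbb P(|X-x|\le1)\le CN^{-1/2}\exp\{-c(x-\mathbb EX)^2/N\}$.*

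*Proof.* In (i), the normal approximation is at least a fixed multiple of $C_1N^{-1/2}$. This dominates the Berry–Esseen error once $C_1$ is large.

For (ii), split the sum into two halves. On the event in question, one half deviates from its mean by at least $(|x-\mathbb EX|-1)/2$. Bound the probability of this by Hoeffding's inequality. Given that half, the other must fall in a prescribed interval of length $2$, which has probability $O(N^{-1/2})$ by the Berry–Esseen theorem. ∎

### A.3 Proof of Theorem 1

Suppose that at time $t$ the leader is off target and some target arm is open. By (A.1) and Lemma 1, for $0\le s\le1/m$,

$$
\mathbb P(\omega)\le\mathbf B(\omega)e^{\mu_t}\le\mathbf B(\omega)e^{sm\mu_t}\le e^{h_t}\prod_jK_s(y_j).
$$

By (A.2), under either rule this event has probability at most

$$\eta_t=C(t+1)^Ce^{-tE_L}.\tag{A.3}$$

Under Rule L, the expected number of off-target patients is therefore at most $\sum_t\eta_t<\infty$. Under Rule R, a target arm stays open unless the leader at time $N_0$ is off target. The expected number is thus at most $\sum_t\eta_t+N\eta_{N_0}$, which is bounded.

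With a single target arm, the rules make the same assignments if that arm leads under Rule L at all times $t\ge N_0$. This fails with probability at most $\sum_{t\ge N_0}\eta_t\le Ce^{-c\sqrt N}$. ∎

### A.4 Proof of Theorem 2

**Part (b).** By (A.1) and the corresponding bound under $H_0$, for every $s\in[0,1]$,

$$
e_0+e^{-N\theta}e_1\le\sum_\omega\mathbf B(\omega)\min\{1,e^{M_N-N\theta}\}\le e^{-sN\theta}\Sigma(s).\tag{A.4}
$$

Apply Lemma 2 and optimise over $s$. A wrong overall conclusion under $H_1$ implies $\max_{j\in T}\ell_j\le\min\{M_N,0\}$. So the middle expression in (A.4), with $\theta=0$, also bounds $e_{\rm all}$.

**Part (a).** Fix any design. Let $\mathbb P_0$ be its law when all arms have distribution $\mathbf b$, and $\mathbb P_j$ its law when arm $j$ is changed to $\mathbf g$. Let $Z_t=\log(g_i/b_i)$ if patient $t$ has outcome $i$, and put $W_t=Z_1+\dots+Z_t$. Under $\mathbb P_0$ the $Z_t$ are independent and identically distributed, whatever the design, and $\mathbb E_0e^{Z_t}=1$.

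Let $S_j(t)$ be the part of $W_t$ that comes from arm $j$, and let $S_t^*=\max_jS_j(t)$. Then $S_t^*\ge W_t/m$ and $d\mathbb P_j/d\mathbb P_0=e^{S_j(N)}$. With $f(x)=e^x/(1+e^x)$,

$$
m(e_0+e^{-N\theta}e_1)\ge\mathbb E_0\min\Big\{1,\sum_je^{S_j(N)-N\theta}\Big\}\ge\mathbb E_0f(S_N^*-N\theta).\tag{A.5}
$$

Define

$$V_t(x)=\mathbb E_0f(x+W_N-W_t-N\theta).$$

This function is increasing in $x$ and concave in $e^x$. Jensen's inequality gives $V_{t-1}(x)=\mathbb E_0V_t(x+Z_t)\le V_t(x)$.

Let $I_t=0$ if patient $t$ receives an arm attaining $S^*_{t-1}$, and $I_t=1$ otherwise. Put

$$
U_t=S_t^*-S_{t-1}^*-(1-I_t)Z_t\ge0,
$$

$$
A_t=V_t(S_t^*)-V_t(S_t^*-U_t)+I_t\{V_t(S^*_{t-1})-V_{t-1}(S^*_{t-1})\}\ge0.
$$

The difference $V_t(S_t^*)-V_{t-1}(S_{t-1}^*)-A_t$ is zero when $I_t=1$ and has conditional mean zero when $I_t=0$. Hence, for every $n\le N$,

$$
\mathbb E_0f(S_N^*-N\theta)=\mathbb E_0V_n(S_n^*)+\sum_{t>n}\mathbb E_0A_t
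\ge\mathbb E_0f(X_n-N\theta),\tag{A.6}
$$

where $X_n=W_n/m+W_N-W_n$. The last expression does not depend on the design.

Let $\mathbf q_u$ be the probability vector with entries $g_i^ub_i^{1-u}e^{\psi(u)}$. Under $\mathbf q_u$, the mean of $Z_t$ is $-\psi'(u)$. Let $s$ attain the maximum in (3.1). The range of $\theta$ ensures $0<s<1$. The first-order condition for a minimum of two concave functions gives $\rho\in[0,1]$ with

$$
\psi_m(s)=\rho\psi(s/m)+(1-\rho)\psi(s),\qquad
\theta=-\frac\rho m\psi'(s/m)-(1-\rho)\psi'(s).\tag{A.7}
$$

Let $\mathbb Q_n$ draw the first $n$ outcomes from $\mathbf q_{s/m}$ and the rest from $\mathbf q_s$. Then

$$
\frac{d\mathbb Q_n}{d\mathbb P_0}=\exp\{sX_n+n\psi(s/m)+(N-n)\psi(s)\}.\tag{A.8}
$$

Take $n=\lfloor\rho N\rfloor$. By (A.7), $X_n$ has mean $N\theta+O(1)$ under $\mathbb Q_n$. By Lemma 3(i), the event $|X_n-N\theta|\le C_1$ has $\mathbb Q_n$-probability at least $cN^{-1/2}$. On this event, (A.8) is at most $Ce^{NF(\theta)}$ and $f(X_n-N\theta)\ge c$. Together with (A.5) and (A.6), this proves (a).

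**Part (c).** Put $D=\mathbb D(\mathbf b\|\mathbf g)$. For any design,

$$me_1\ge\mathbb E_0\big[e^{W_N/m};\ H_0\text{ is not rejected}\big].$$

The event has $\mathbb P_0$-probability bounded away from zero, and $W_N/N\to-D$ in probability. Hence $e_1\ge e^{-ND/m-o(N)}$.

Conversely, use Rule L with $-D/m<\theta<0$. Then $F(\theta)>0$, so $e_0\to0$ by (b). Non-rejection requires the score of a given target arm to be below $N\theta$ after some number $n\le N$ of its own outcomes. By (A.2) with $s=0$, this has probability at most

$$\sum_{n\le N}\sum_{|y|=n}B(y)e^{N\theta}\le(N+1)^{d+1}e^{N\theta},$$

whatever the other arms are. Now let $\theta$ decrease to $-D/m$ sufficiently slowly with $N$. ∎

### A.5 Proof of Theorem 3

We keep the notation of Appendix A.4. For the stated range of $\theta$ we have $s=s_m$, $\psi(s/m)=\psi(s)$ and $0<\rho<1$.

**Upper bound.** For simple hypotheses $\ell_j=S_j$, and Lemma 1(i) holds with the constant $h=\max_i|\log(g_i/b_i)|$ in place of $h_t$. Lemma 1 then gives $M_N\le X_\tau+h$. By (A.4), and then (A.8),

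$$
e_0+e^{-N\theta}e_1\le2e^h\sum_{n=0}^N\mathbb E_0f(X_n-N\theta)
\le2e^he^{-NF(\theta)}\sum_{n=0}^N\mathbb E_{\mathbb Q_n}e^{-\min(s,1-s)|X_n-N\theta|}.
$$

The means $\mathbb E_{\mathbb Q_n}X_n$ form an arithmetic progression with nonzero difference $\psi'(s)-\psi'(s/m)/m$. Lemma 3(ii) therefore gives $\sum_n\mathbb Q_n(|X_n-x|\le1)\le C$ for all $x$. Summing over the points $x\in N\theta+\mathbb Z$ shows that the last sum in the display is bounded. As before, the bound at $\theta=0$ also applies to $e_{\rm all}$.

**Lower bound.** We now keep the terms $A_t$ in (A.6). Put $n=\lfloor\rho N\rfloor$, $n'=n+\lfloor\sqrt N\rfloor$ and $\nu=\psi'(s/m)>0$.

Each of $V_t(x)$, $V_t'(x)$ and $V_t(x)-V_{t-1}(x)$ has the form $\mathbb E_0k(x+W_N-W_t-N\theta)$. The function $k$ is, respectively, $f$, $f'$ or $f-\mathbb E_0f(\cdot+Z_1)$. All three are continuous and strictly positive, the last by strict concavity. Change the law of the last $N-t$ outcomes to $\mathbf q_s$, and apply (A.7) and Lemma 3(i). For any fixed $C_0$, this gives

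$$
\min\{V_t(x),\,V_t'(x),\,V_t(x)-V_{t-1}(x)\}\ge cN^{-1/2}e^{-NF(\theta)}e^{sx+t\psi(s)}\tag{A.9}
$$

whenever $n\le t\le n'$ and $|x+\nu n/m|\le C_0\sqrt N$.

Let $\mathbb Q$ be the law of the trial when all outcomes are drawn from $\mathbf q_{s/m}$. Its density with respect to $\mathbb P_0$ up to time $t$ is $\Lambda_t=\exp\{sW_t/m+t\psi(s)\}$. Choose $C_2$ so that the event $|W_n+\nu n|\le C_2\sqrt N$ has $\mathbb Q$-probability at least $3/4$. Split this event into $\mathcal E_1$, on which $S_n^*>W_n/m+s^{-1}\log N$, and the remainder $\mathcal E_2$.

On $\mathcal E_1$, monotonicity and (A.9) give

$$V_n(S_n^*)\ge V_n(W_n/m+s^{-1}\log N)\ge ce^{-NF(\theta)}\Lambda_n.$$

On $\mathcal E_2$, let $n<t\le n'$. Since the increments are bounded, all arguments in the definition of $A_t$ are within $O(\sqrt N)$ of $-\nu n/m$ and are at least $W_t/m-C$. So (A.9) gives

$$A_t\ge cN^{-1/2}e^{-NF(\theta)}\Lambda_t(U_t+I_t).$$

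Inserting both bounds in (A.6) yields

$$
\mathbb E_0f(S_N^*-N\theta)\ge ce^{-NF(\theta)}
\Big\{\mathbb Q(\mathcal E_1)+N^{-1/2}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E_2}\sum_{t=n+1}^{n'}(U_t+I_t)\Big]\Big\}.\tag{A.10}
$$

On $\mathcal E_2$, the inequality $S^*_{n'}\ge W_{n'}/m$ gives

$$
\sum_{t=n+1}^{n'}(U_t-I_tZ_t)=S^*_{n'}-S^*_n-(W_{n'}-W_n)
\ge\Big(1-\frac1m\Big)(W_n-W_{n'})-\frac{\log N}s.
$$

Under $\mathbb Q$ the increments of $W$ have mean $-\nu$, so the right side exceeds $\nu\sqrt N/4$ with probability tending to one. Since $|Z_t|\le h$, the expression in braces in (A.10) is bounded away from zero, uniformly over designs. With (A.5), this proves the lower bound.

At $\theta=0$, every design therefore has $e_{\rm all}\ge ce^{-N\psi(s_m)}$, while Rule L has $e_{\rm all}\le Ce^{-N\psi(s_m)}$. The sample size formula follows. ∎

### A.6 Proof of Theorem 4

**Part (a).** For Rule L, use (A.3) at $t=N$. For Rule R, the second largest of all $m$ final scores is at most $0$. It is also at most $M_N$, because only one arm is closed. An incorrect selection thus implies

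$$\max_{j\in T}\ell_j\le\min\{M_N,0\}\le sM_N\qquad(0\le s\le1).$$

By (A.1), $e_{\rm sel}\le\Sigma(s)$, and Lemma 2 applies.

**A change of measure.** Fix any design, with recommendation $\hat J$. Let $\mathbb Q$ draw the outcome of patient $t$ from a vector $\mathbf r_t$, chosen from a fixed finite set as a function of the past and of the arm $J_t$ assigned to that patient. Define

$$
c_j=\sum_{t:J_t=j}\mathbb D(\mathbf r_t\|\mathbf g)+\sum_{t:J_t\ne j}\mathbb D(\mathbf r_t\|\mathbf b).
$$

Under $\mathbb Q$, the difference $\log(d\mathbb Q/d\mathbb P_j)-c_j$ is a sum of $N$ bounded martingale differences. With probability at least $1/2$, all $m$ of these differences are at most $C\sqrt N$.

Suppose that on every path at least two arms satisfy $c_j\le NE+C$. One of them is not recommended, so

$$
m\,e_{\rm sel}\ge\sum_j\mathbb P_j(\hat J\ne j)
\ge\mathbb E_{\mathbb Q}\sum_{j\ne\hat J}\Big(\frac{d\mathbb Q}{d\mathbb P_j}\Big)^{-1}
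\ge\tfrac12e^{-NE-C\sqrt N}.\tag{A.11}
$$

It remains to construct such a $\mathbb Q$. If the first $t$ outcomes are drawn from $\mathbf q_u$, their contribution to $c_j$ is

$$
t\{\psi(u)-u\psi'(u)\}+\psi'(u)\,n_j(t),\tag{A.12}
$$

where $n_j(t)$ is the number of these patients on arm $j$.

**Part (c).** Draw all outcomes from $\mathbf q_u$, with $u=\min\{s^*,1/(m-1)\}$. The two least used arms have $n_j(N)\le N/(m-1)$. Either $\psi'(u)=0$, or $\psi'(u)>0$ and $u=1/(m-1)$. In both cases (A.12) gives $c_j\le N\psi(u)$ for these two arms. So (A.11) holds with $E=\psi(u)$. By concavity,

$$\psi(u)\le\frac m{m-1}\,\psi\Big(\frac{m-1}m\,u\Big)\le\frac m{m-1}E_L.$$

**Part (b).** Let $E=E_L$ under Condition L and $E=E_R$ under Condition R. If $E=\psi(s^*)$, the construction for (c) already suffices. Otherwise, make the following choices.

- Under Condition L, put $u=1/m$, $\sigma=1-1/m$ and $\bar\psi(v)=\psi(1-v)$. Since $E<\psi(s^*)$, we have $u<s^*$.
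- Under Condition R, we must have $m\ge3$. Put $\sigma=s_{m-1}$, $u=\sigma/(m-1)$ and $\bar\psi=\psi$. Condition R forces $s^*\ge1/2$, so $1-\sigma<1/2\le s^*$. Also $\psi(1-\sigma)\le\psi(\sigma)=\psi(u)$, which gives $1-\sigma\le u$.

In both cases,

$$
\sigma=(m-1)u,\qquad 1-\sigma\le u,\qquad \psi(u)=\bar\psi(\sigma)=E,\qquad \nu:=\psi'(u)>0>\bar\psi'(\sigma),\tag{A.13}
$$

and $\bar\psi(v)\ge\bar\psi(1-v)$ for $v\ge1/2$.

Write the tangent to $\bar\psi$ at $\sigma$ as $\lambda(v)=(1-v)x+vy$, so that $x>y\ge0$. By concavity, $\lambda\ge\bar\psi$. We also have $\lambda(v)\ge\bar\psi(1-v)$. For $v\ge1/2$ this follows from $\bar\psi(v)\ge\bar\psi(1-v)$, and for $v<1/2$ from $\lambda(v)\ge\lambda(1-v)$. Hence

$$\lambda(v)\ge\max\{\psi(v),\psi(1-v)\}\qquad(0\le v\le1).$$

Since $\psi(v)=\min_{\mathbf r}\{v\,\mathbb D(\mathbf r\|\mathbf g)+(1-v)\,\mathbb D(\mathbf r\|\mathbf b)\}$, the minimax theorem gives

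$$
\min_{\mathbf r}\max\{\mathbb D(\mathbf r\|\mathbf b)-x,\ \mathbb D(\mathbf r\|\mathbf g)-y\}=\max_v\{\psi(v)-\lambda(v)\}\le0.
$$

The same holds with $\mathbf g$ and $\mathbf b$ exchanged. There are therefore vectors $\mathbf r$ and $\mathbf r'$ with

$$
\mathbb D(\mathbf r\|\mathbf b)\le x,\quad\mathbb D(\mathbf r\|\mathbf g)\le y,\qquad
\mathbb D(\mathbf r'\|\mathbf g)\le x,\quad\mathbb D(\mathbf r'\|\mathbf b)\le y.
$$

We define $\mathbb Q$ in two stages. The second is a two-hypothesis change of measure of the kind used by Hayashi (2009).

Let $n_{(1)}\le n_{(2)}$ be the two smallest arm sizes. Draw outcomes from $\mathbf q_u$ until the first time $t$ at which

$$
\nu\,\{n_{(2)}(t)-n_{(1)}(t)\}\ge(N-t)(x-y).\tag{A.14}
$$

This inequality fails at $t=0$ and holds at $t=N$, and both sides have bounded increments. At the switching time the two sides therefore differ by $O(1)$. Let $i$ and $k$ be distinct arms of sizes $n_{(1)}$ and $n_{(2)}$ at that time. From then on, use $\mathbf r'$ on arm $i$, $\mathbf r$ on arm $k$, and $\mathbf b$ on all other arms.

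Whatever the design does, each later patient adds at most $x$ to $c_i$ and at most $y$ to $c_k$. By (A.12),

$$
c_i\le\bar c_i:=t(E-u\nu)+\nu n_{(1)}+(N-t)x,
$$

$$
c_k\le\bar c_k:=t(E-u\nu)+\nu n_{(2)}+(N-t)y.
$$

By the choice of $t$ in (A.14), $\bar c_i-\bar c_k=O(1)$. By (A.13),

$$(1-\sigma)n_{(1)}+\sigma n_{(2)}\le u\{n_{(1)}+(m-1)n_{(2)}\}\le ut.$$

As $(1-\sigma)x+\sigma y=E$, it follows that $(1-\sigma)\bar c_i+\sigma\bar c_k\le NE$. Both $c_i$ and $c_k$ are thus at most $NE+O(1)$ on every path, and (A.11) completes the proof. ∎
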